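# A short convergence proof for the Cutting Quadrics Algorithm on box quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cutting Quadrics Algorithm of Lambert and Porumbel bounds a box-constrained quadratic program from below by accumulating convex quadratic cuts with growing penalties. Their main theorem states that, when the subproblems are solved exactly, these bounds converge to the value of the "Shor plus RLT" semidefinite relaxation. We prove it with one inequality and one passage to the limit. The inequality comes from averaging an old cut with the linear cut, which replaces the growing penalty by a constant of our choice. The proof covers both eigenvector rules of the algorithm and any positive penalties tending to infinity. For the rank-one rule on the unit box, the same inequality gives an iteration bound under a sufficiently large constant penalty.

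**Keywords:** Quadratic programming, semidefinite relaxation, cutting-quadrics algorithm, convergence

## 1 Introduction and literature review

We are concerned with lower bounds for the problem

$$
(QBP)\qquad \min\ \{\langle Q,xx^\top\rangle+c^\top x \;:\; \ell\le x\le u\}.
$$

Here $Q$ belongs to the space $\mathcal S_n$ of real symmetric $n\times n$ matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $c,\ell,u\in\mathbb R^n$ with $\ell\le u$.

A strong bound comes from the "Shor plus RLT" relaxation $(SDP)$ [1], which combines the McCormick inequalities [2] with a semidefinite constraint. Lambert and Porumbel [3, Theorem 1] show that their Cutting Quadrics Algorithm (CQA) reaches this bound in the limit while solving only convex quadratically constrained programs. The result also appears in their preliminary paper [4]. Our purpose is to give it a simpler proof.

### 1.1 Main convergence arguments from the literature

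#### 1.1.1 Cutting planes and penalties

Compactness proofs for cutting-plane methods go back to Kelley [5] and, for semi-infinite programs, to Blankenship and Falk [6]. Their principle is to test an old cut at a later iterate and then take a convergent subsequence. Bertsimas and Cory-Wright [7] give a quantitative version for linear eigenvector cuts, based on a volume estimate. Sasaki, Demassey and Sessa [8] extend it to other spectral cuts. In these two analyses, the eigenvector inequalities are imposed as constraints and have a common Lipschitz constant. CQA only penalizes their violation, with unbounded coefficients, so the analyses do not apply verbatim.

Auslender, Goberna and López [9] study constraint generation combined with penalties in a general setting. Exact eigenvalue penalties and convex combinations of cuts are standard in spectral bundle methods; see the survey [10].

#### 1.1.2 Convex quadratic cuts

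A single quadratic underestimator already attains the value of $(SDP)$ if it is built from an optimal dual solution [11]. Dong [12] and Nohra, Raghunathan and Sahinidis [13] generate several quadratic cuts iteratively, using diagonal perturbations of $Q$. CQA builds its cuts from eigenvectors instead.

The only convergence proof for CQA that we know is that of its authors. In [3] it has three stages:

1. Two consecutive cuts are compared, to show that every infeasible iterate is separated. This uses strictly increasing penalties and a large enough first penalty.
2. The largest eigenvalue of the constraint violation is shown to tend to zero. The argument is by contradiction and excludes a whole neighborhood of an accumulation point.
3. The relaxation is evaluated at an accumulation point and compared with $(SDP)$.

### 1.2 Our contributions

CQA always keeps the linear cut given by the null matrix. A cut with penalty $r$ therefore implies the same cut with any penalty $\sigma\in[0,r]$. With $\sigma$ held fixed, everything is bounded, and we can pass to the limit in the cut itself. The limiting inequality holds for every $\sigma\ge0$. Large $\sigma$ gives feasibility, and $\sigma=0$ gives optimality.

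This removes the first stage and its assumptions on the penalties. The other two stages become two readings of one inequality, with no neighborhood argument and no appeal to the continuity of eigenvalues. We use only the Bolzano–Weierstrass theorem and elementary facts about symmetric matrices.

The tools themselves are classical. The subsequence principle is that of [5, 6], and averaging cuts and fixing a penalty parameter are familiar from bundle and penalty methods. The easy bounds (3) below come from [3], and we reprove them.

Section 2 defines the relaxations. Section 3 states the algorithm and gives the complete proof. Section 4 is a supplement on constant penalties, which the proof does not use.

## 2 The semidefinite and piecewise-quadratic relaxations

Let $\mathcal M$ be the set of pairs $z=(x,Y)\in\mathbb R^n\times\mathcal S_n$ such that $\ell\le x\le u$ and, for all $i,j$,

$$
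\begin{aligned}
Y_{ij}&\le u_jx_i+\ell_ix_j-\ell_iu_j, &\qquad Y_{ij}&\ge u_jx_i+u_ix_j-u_iu_j,\\
Y_{ij}&\le \ell_jx_i+u_ix_j-u_i\ell_j, & Y_{ij}&\ge \ell_jx_i+\ell_ix_j-\ell_i\ell_j .
\end{aligned}
$$

This polytope is compact and contains $(x,xx^\top)$ for every $x$ in the box. Put

$$
L(z)=\langle Q,Y\rangle+c^\top x,\qquad Z(z)=xx^\top-Y .
$$

The semidefinite relaxation is

$$
(SDP)\qquad t^*=\min\ \{L(z)\;:\;z\in\mathcal M,\ Z(z)\preceq0\}.
$$

Its feasible set is nonempty and compact, so the minimum is attained. The formulation in [3] writes $Z(z)\preceq 0$ in Schur complement form and omits the bounds on $x$. The two formulations agree, because $x_i^2\le Y_{ii}\le(\ell_i+u_i)x_i-\ell_iu_i$ implies $\ell_i\le x_i\le u_i$.

Each matrix $S\succeq0$ defines the convex function

$$
f_S(z)=\langle S,xx^\top\rangle+c^\top x+\langle Q-S,Y\rangle=L(z)+\langle S,Z(z)\rangle. \tag{1}
$$

A finite nonempty set $\mathcal K$ of such matrices defines the relaxation

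$$
(\overline P_{\mathcal K})\qquad \min\ \{t\;:\;z\in\mathcal M,\ \ t\ge f_S(z)\ \text{ for all }S\in\mathcal K\}.
$$

Its minimum is also attained. We call the constraint $t\ge f_S(z)$ the *cut* of $S$.

## 3 The algorithm and its convergence

We state CQA with an exact stopping test and general penalties. The choice made in [3] is $r^k=r^0+k$. Ties between optimal solutions or eigenvectors may be broken arbitrarily.

> **Algorithm 1: CQA [3]**
>
> **Input:** a finite set $\mathcal K_0$ of positive semidefinite matrices containing $\mathbf 0$, and penalties $r^k>0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute an optimal solution $(z^k,t^k)$ of $(\overline P_{\mathcal K_k})$, and put $Z^k=Z(z^k)$.
> 2. If $Z^k\preceq0$, stop.
> 3. Choose $V_k$ by one of two rules.
>    - *Rank-one rule:* $V_k=v_kv_k^\top$, where $v_k$ is a unit eigenvector for $\lambda_{\max}(Z^k)$.
>    - *Sum rule:* $V_k=\sum vv^\top$, summed over the vectors with positive eigenvalue in an orthonormal eigenbasis of $Z^k$.
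> 4. Set $\mathcal K_{k+1}=\mathcal K_k\cup\{r^kV_k\}$.

The matrices $V_k$ are orthogonal projectors, so they form a bounded sequence. Depending on the rule, $\langle V_k,Z^k\rangle$ is the largest eigenvalue of $Z^k$ or the sum of its positive eigenvalues. In both cases,

$$
Z^k\preceq\langle V_k,Z^k\rangle\, I. \tag{2}
$$

**Theorem 1** (Lambert and Porumbel). *Suppose that $r^k\to\infty$. Then either Algorithm 1 stops with $t^k=t^*$, or it runs forever and $t^k\to t^*$.*

*Proof.* We first note that

$$
L(z^k)\le t^k\le t^*. \tag{3}
$$

The left inequality is the cut of $\mathbf 0$. For the right one, let $z^*$ be optimal for $(SDP)$. Then $\langle S,Z(z^*)\rangle\le0$ for all $S\succeq0$, so by (1) the pair $(z^*,t^*)$ satisfies every cut.

If the algorithm stops, then $z^k$ is feasible for $(SDP)$, and (3) gives $L(z^k)=t^k=t^*$. Suppose it runs forever. Cuts are never removed, so $t^k$ is nondecreasing and has a limit $\bar t\le t^*$.

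Let $j<k$ and $0\le\sigma\le r^j$. The pair $(z^k,t^k)$ satisfies the cuts of $\mathbf 0$ and of $r^jV_j$. Averaging them with weights $1-\sigma/r^j$ and $\sigma/r^j$ gives

$$
L(z^k)+\sigma\langle V_j,Z^k\rangle\le t^k. \tag{4}
$$

Take a subsequence along which the bounded sequence $(z^k,V_k)$ converges to some $(\bar z,\bar V)$. Then $\bar z\in\mathcal M$; put $\bar Z=Z(\bar z)$. Fix $\sigma\ge0$, and let $j<k$ tend to infinity along this subsequence. Eventually $r^j\ge\sigma$, so (4) yields

$$
L(\bar z)+\sigma\langle\bar V,\bar Z\rangle\le\bar t\qquad\text{for every }\sigma\ge0. \tag{5}
$$

Since $\sigma$ can be arbitrarily large, $\langle\bar V,\bar Z\rangle\le0$. The limit of (2) then gives $\bar Z\preceq\langle\bar V,\bar Z\rangle I\preceq0$, so $\bar z$ is feasible for $(SDP)$. Taking $\sigma=0$ in (5), we conclude that

$$
t^*\le L(\bar z)\le\bar t\le t^*. \qquad\square
$$

The proof also gives Corollary 1 of [3], together with finite termination under a positive tolerance.

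**Corollary 1.** *Suppose that $r^k\to\infty$. The last iterate of a finite run, and every accumulation point of $(z^k)$ in an infinite run, is optimal for $(SDP)$. If the stopping test is replaced by $\lambda_{\max}(Z^k)<\delta$ with $\delta>0$, then every run is finite.*

*Proof.* Finite runs were treated above. In an infinite run, the subsequence can be chosen so that $\bar z$ is any prescribed accumulation point, and we showed that $\bar z$ is feasible with $L(\bar z)=t^*$. An infinite run under the modified test would also be an infinite run of Algorithm 1, with $\langle V_k,Z^k\rangle\ge\delta$ for all $k$. This contradicts $\langle\bar V,\bar Z\rangle\le0$. $\square$

### 3.1 A running example

This example shows that Theorem 1 covers runs in which an infeasible iterate is not separated.

Consider minimizing $x^2-x$ over $[0,1]$. Then $t^*=-1/4$, and $\mathcal M$ is given by $\max(0,2x-1)\le Y\le x$. For $0\le s<1$, the function $f_s=(1-s)Y+sx^2-x$ has the unique minimizer $(1/2,0)$ on $\mathcal M$, with value $(s-2)/4$.

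Take $\mathcal K_0=\{0,1/2\}$ and $r^k=1/4+k$. We start with $z^0=(1/2,0)$ and $t^0=-3/8$.

**Iteration 1.** The new cut has $s=1/4$ and value $-7/16<t^0$ at $z^0$. It separates nothing, and $(z^1,t^1)=(z^0,t^0)$.

**Iteration 2.** The new cut has $s=5/4$. Inequality (4) with $j=1$, $k=2$ and $\sigma=1$ shows that the new bound is at least $\min_{\mathcal M}f_1=-1/4$. It therefore equals $t^*$.

With the constant penalty $r^k=1/4$, the bound would stay at $-3/8$ forever. Some assumption on the penalties is thus necessary.

## 4 A supplement: constant penalties and an iteration bound

Inequality (4) does not require the penalties to grow. We now combine it with the classical exact-penalty argument from a strictly feasible point, and with a volume estimate like that of [7], applied here to the eigenvectors.

**Proposition 1.** *Let the box be $[0,1]^n$, let $(Q,c)\ne0$, and put $\rho=4\big(\sum_{i,j}|Q_{ij}|+\sum_i|c_i|\big)$. Run Algorithm 1 with the rank-one rule and any penalties $r^k\ge\rho$. Let $\varepsilon>0$, and let $N$ be an integer with*

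$$
N\ge\Big(1+\sqrt{8n\rho/\varepsilon}\Big)^n .
$$

*Then either the algorithm stops at some $k\le N$ with $t^k=t^*$, or $0\le t^*-t^N\le\varepsilon$.*

*Proof.* Neither (3), nor (4), nor the case of a finite run used $r^k\to\infty$. We may therefore assume that the algorithm does not stop at any $k\le N$.

Let $e$ be the all-ones vector and $z^\circ=\big(\tfrac12e,\tfrac14(ee^\top+I)\big)$. Then $z^\circ\in\mathcal M$ and $Z(z^\circ)=-\tfrac14I$. All coordinates of points of $\mathcal M$ lie in $[0,1]$, so $4(L(z^\circ)-t^*)\le\rho$.

Fix $j<k\le N$. Put $\lambda=\lambda_{\max}(Z^k)>0$ and $\hat z=(z^k+4\lambda z^\circ)/(1+4\lambda)\in\mathcal M$. The function $z\mapsto w^\top Z(z)w$ is convex for every $w$, so

$$
Z(\hat z)\preceq\frac{Z^k-\lambda I}{1+4\lambda}\preceq0.
$$

Hence $L(\hat z)\ge t^*$, which rearranges to

$$
t^*\le L(z^k)+4\lambda\,\big(L(z^\circ)-t^*\big)\le L(z^k)+\rho\lambda .
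$$

Let $A=\lambda I-Z^k$. Then $Av_k=0$, and $\|A\|_2\le2n$ because the entries of $Z^k$ lie in $[-1,1]$. Combining the last display with (4) for $\sigma=\rho$ gives

$$
t^*-t^k\le\rho\,v_j^\top Av_j=\rho\,(v_j-v_k)^\top A(v_j-v_k)\le2n\rho\,\|v_j-v_k\|^2. \tag{6}
$$

Put $\eta=\sqrt{\varepsilon/(2n\rho)}$. Suppose the unit vectors $v_0,\dots,v_N$ were pairwise more than $\eta$ apart. The balls of radius $\eta/2$ around them would be disjoint and lie in a ball of radius $1+\eta/2$. Comparing volumes would give $N+1\le(1+2/\eta)^n\le N$, which is impossible.

So some $j<k\le N$ satisfy $\|v_j-v_k\|\le\eta$. By (6) and the monotonicity of the bounds, $t^*-t^N\le t^*-t^k\le\varepsilon$. $\square$

## 5 Conclusions

The convergence of CQA follows from inequality (4), which says that every old cut can be used with a smaller penalty. One limit in this inequality proves both feasibility and optimality, for either eigenvector rule and any positive penalties tending to infinity. No progress at individual iterations has to be established.

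For the rank-one rule on the unit box, an explicit constant penalty also suffices. The resulting iteration bound is exponential in $n$, so it does not explain the practical benefit of using only a few cuts reported in [3].

## References

[1] Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. Journal of Global Optimization **43**, 471–484 (2009)

[2] McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Mathematical Programming **10**, 147–175 (1976)

[3] Lambert, A., Porumbel, D.: Using quadratic cuts to iteratively strengthen convexifications of box quadratic programs. Revised manuscript JOGO-D-24-00042, Journal of Global Optimization. https://deptinfo.cnam.fr/~porumbed/papers/amelieJogo.pdf

[4] Lambert, A., Porumbel, D.: A piecewise-quadratic convexification for exactly solving box-constrained quadratic programs. HAL, hal-04101939

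[5] Kelley, J.E.: The cutting-plane method for solving convex programs. Journal of the Society for Industrial and Applied Mathematics **8**, 703–712 (1960)

[6] Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. Journal of Optimization Theory and Applications **19**, 261–281 (1976)

[7] Bertsimas, D., Cory-Wright, R.: On polyhedral and second-order cone decompositions of semidefinite optimization problems. Operations Research Letters **48**, 78–85 (2020). arXiv:1910.03143

[8] Sasaki, A., Demassey, S., Sessa, V.: Spectral-gauge cuts for semidefinite programming. arXiv:2607.05935 (2026)

[9] Auslender, A., Goberna, M.A., López, M.A.: Penalty and smoothing methods for convex semi-infinite programming. Mathematics of Operations Research **34**, 303–319 (2009)

[10] Liao, F.-Y., Ding, L., Zheng, Y.: An overview and comparison of spectral bundle methods for primal and dual semidefinite programs. arXiv:2307.07651 (2023)

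[11] Elloumi, S., Lambert, A.: Global solution of non-convex quadratically constrained quadratic programs. Optimization Methods and Software **34**, 98–114 (2019)

[12] Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. SIAM Journal on Optimization **26**, 1962–1985 (2016)

[13] Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021)
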